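\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hX}{\widehat X}
\newcommand{\tX}{\widetilde X}
\newcommand{\bnu}{\bar\nu}

\begin{document}

\title{Statistical Optimality of Cyclic Descent for\\ $l_0$ Sparse Inverse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A direct way to estimate a sparse inverse covariance matrix is to penalize the Gaussian log-likelihood by the number of non-zero entries. In simulations, cyclic descent on this criterion can outperform the $l_1$ penalty. Yet the criterion is unbounded below whenever the sample size $n$ is smaller than the dimension $p$, and the point at which the descent stops has had no statistical guarantee. We prove that warm-started cyclic descent, with a tolerance and a scalar rescaling step, attains the minimax rate in polynomial time, even when $p$ is exponential in $n$. For graphs of bounded degree and fixed edge strength, $n$ of order $\sqrt p\log p$ is enough for the descent to find the true graph and the maximum likelihood estimator on it. No incoherence condition or side constraint is needed. For connected graphs, every even convex entrywise penalty, however it is tuned, is then worse by a factor of order $\log p$ in symmetrized Kullback--Leibler divergence.
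\end{abstract}

\section{Introduction}

The zeros of the precision matrix $\Omega=\Sigma^{-1}$ of a Gaussian vector encode its conditional independence graph. A sparse $\Omega$ is usually estimated by minimizing a \textbf{P}enalized \textbf{L}og-\textbf{L}ikelihood (\textbf{PLL}), most often with the convex $l_1$ penalty \cite{FHT08}.

Marjanovic and Hero \cite{MH15} asked whether the $l_0$ penalty gives a better estimator. They derived a \textbf{C}yclic \textbf{D}escent (\textbf{CD}) algorithm for the $l_0$-PLL and showed that it converges to a local minimizer under two assumptions: that the iterates are bounded (their (A1)), and a condition on ties (their (A2)). In their simulations of very sparse models it beat the best tuned $l_1$ estimator, even for $n=0.7p$.

Their convergence theorem does not explain these results. The \textbf{M}aximum-\textbf{L}ikelihood (\textbf{ML}) estimator on any graph, when it exists, is a local minimizer, so local optimality says nothing about accuracy. Moreover, for $n<p$ the infimum of the $l_0$-PLL is $-\infty$. A guarantee must therefore concern the point that the algorithm actually reaches.

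This paper gives such guarantees. Theorem \ref{thm:minimax} shows that warm-started CD attains the minimax rate as soon as $n$ exceeds a multiple of $\log p$. Theorem \ref{thm:oracle} shows that, when the edges are not too weak, CD finds the ML estimator on the true graph. If $\Omega$ has $s$ non-zeros, the sample size needed for this grows like $\sqrt s\log p$. The same theorem proves (A1) for the original algorithm. Theorem \ref{thm:convex} shows that all convex entrywise penalties are then worse by a logarithmic factor, which answers the question of \cite{MH15}.

Earlier theory for PLL estimators is of two kinds. The first works in a small Frobenius ball around $\Omega$, and so needs $n$ to exceed the number of edges times $\log p$. Examples are \cite{RBLZ08} for the $l_1$ penalty and \cite{LF09,STLZ18,CCYX26} for continuous non-convex penalties. The second allows logarithmic sample sizes, but assumes bounds on the $l_\infty$ operator norm of $\Sigma$ or of an inverse Fisher information matrix, or adds a constraint on the spectrum of the estimator \cite{RWRY11,FXZ14,LW17}. A forward--backward greedy method is analyzed in \cite{JJR12} through restricted strong convexity and smoothness conditions. CD for the $l_0$-PLL of a directed acyclic graph is studied in \cite{XKST24}, with $n$ above $p^2$. Methods that give up the joint likelihood can recover the graph from logarithmically many samples \cite{MB06,CLL11}; our subject is the likelihood criterion itself.

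In linear regression, sparse local minimizers and warm-started paths are well understood \cite{ZZ12,WLZ14,ZLZ18}, and CD is a standard method for the $l_0$ penalty \cite{HM20}. We borrow the plan of those analyses: show that the iterates stay sparse, and that sparse stationary points are accurate. Their main tool, restricted strong convexity, is not available here. The negative log-likelihood grows at most linearly along rays, and the errors we deal with are far from small in Frobenius norm. We replace that tool by two uniform inequalities for sparse matrices, Propositions \ref{prop:miss} and \ref{prop:rip}.

Section \ref{sec:notation} fixes notation and Section \ref{sec:problem} states the problem. Section \ref{sec:alg} describes the algorithm, which is analyzed in Section \ref{sec:analysis} and compared with convex penalties in Section \ref{sec:convex}. Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

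\section{Notation}\label{sec:notation}

For matrices, $\langle A,B\rangle=\tr(A^TB)$. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. We write $\|A\|_0$ for the number of non-zero entries, diagonal included. For index sets $U,V$, the corresponding block is $A_{UV}$, padded with zeros when convenient. For a set $E$ of pairs, $A_E$ keeps only the entries in $E$. The graph of a symmetric matrix is its off-diagonal support. The inverse of $X=[x_{ij}]\succ0$ is always $Y=[y_{ij}]$. For $X,X'\succ0$ we set
\[
\cD(X,X')=\tr(X'^{-1}X)-\log\det(X'^{-1}X)-p .
\]
Scalar functions act on symmetric matrices through their eigenvalues. The noise level is
\[
\nu=\sqrt{\log(np)/n},\qquad p\ge2 .
\]
The positive constants $c,C$ may change from line to line. They depend only on the number $M$ in (B1) below.

\section{The $l_0$ Penalized Estimation Problem}\label{sec:problem}

Let $S=[s_{ij}]=n^{-1}\sum_{t}\xi_t\xi_t^T$, where $\xi_1,\dots,\xi_n$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^p$. The $l_0$-PLL is
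\begin{equation}\label{eq:pll}
\cL_\lambda(X)=\ell(X)+\lambda\|X\|_0,\qquad \ell(X)=-\log\det X+\tr(SX).
\end{equation}
If $n<p$, some $v\neq0$ with at most $n+1$ non-zeros has $Sv=0$. Then
\begin{equation}\label{eq:unbounded}
\cL_\lambda(I+tvv^T)\to-\infty\ \text{ as }t\to\infty,\qquad \|I+tvv^T\|_0\le p+n(n+1).
\end{equation}

We make the following assumption throughout.

\smallskip
\noindent\textbf{(B1)} $\Omega=[\omega_{ij}]$ satisfies $\Omega\succeq M^{-1}I$ and $\max_i\sum_j|\omega_{ij}|\le M$.
\smallskip

The eigenvalues of $\Omega$ and $\Sigma$ then lie in $[1/M,M]$. Let $e$ be the number of edges and $s=\|\Omega\|_0=p+2e$. Let $d$ be the largest number of non-zeros in a row of $\Omega$, and $\omega_{\min}$ the smallest non-zero $|\omega_{ij}|$. The effective sparsity is
\[
s_\lambda=\sum_{i,j}\min\{1,|\omega_{ij}|/\sqrt\lambda\}\le s .
\]
We use two losses:
\[
\KL(X)=\cD(X,\Omega),\qquad \St(X)=\cD(\Omega,X)=\cD(Y,\Sigma).
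\]
The first is the Kullback--Leibler loss used in \cite{MH15}. The second is the divergence in the other direction, which is Stein's loss for the covariance estimate $Y$.

\section{The Algorithm}\label{sec:alg}

\subsection{One Sweep}

Let $m_{ij}$ be the value of $x_{ij}=x_{ji}$ that minimizes $\ell$ when all other entries are fixed. It is given in closed form in \cite{MH15}. We need only the diagonal formula,
\begin{equation}\label{eq:diag}
m_{ii}=x_{ii}+\frac1{s_{ii}}-\frac1{y_{ii}} .
\end{equation}

\noindent\rule{\linewidth}{0.04cm}\\
\textbf{A CD sweep with penalty $\lambda$ and tolerance $\varepsilon\in[0,\lambda]$}
\begin{enumerate}
\item[(1)] Visit each pair $i\le j$ once, in any order.
\begin{itemize}
\item If $i=j$, set $x_{ii}=m_{ii}$.
\item If $i\ne j$, the candidates for $x_{ij}=x_{ji}$ are $m_{ij}$ and, if it keeps $X\succ0$, zero. The default is $m_{ij}$ when $x_{ij}\ne0$, and zero otherwise. Take the default, unless the other candidate gives a value of $\cL_\lambda$ that is lower by more than $\varepsilon$.
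\end{itemize}
\item[(2)] If $\tr(SX)>p$, multiply $X$ by $p/\tr(SX)$.
\end{enumerate}
\noindent\rule{\linewidth}{0.04cm}

\begin{remark}
Step (1) with $\varepsilon=0$ is the algorithm of \cite{MH15}. Step (2), when it acts, minimizes $\ell$ along the ray through $X$. It keeps the graph, and it does nothing at a fixed point of step (1). Every update that moves $X$ lowers $\cL_\lambda$, and every update that changes the graph lowers it by more than $\varepsilon$.
\end{remark}

\subsection{Initialization, Warm Starts and Stopping}

As in \cite{MH15}, the initial point is $X^{\rm init}=\operatorname{diag}(1/s_{ii})$. A \emph{stage} repeats sweeps with $\varepsilon=(np)^{-10}$, and stops after the first sweep that lowers the objective by at most $\varepsilon$.

Given $\lambda\le1$, put $\lambda_j=4^{T-j}\lambda$ for $j=0,\dots,T$, where $T$ is chosen so that $1/4<\lambda_0\le1$. The \emph{path algorithm} starts at $X^{\rm init}$ and runs one stage for each of $\lambda_0,\dots,\lambda_T$, each starting where the previous one stopped. Its output is $\hX$.

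\section{Statistical Analysis}\label{sec:analysis}

Our first theorem needs no condition on the degrees or on the edge strengths.

\begin{theorem}\label{thm:minimax}
Assume (B1). There is a constant $C_0=C_0(M)$ such that, if $C_0\nu^2\le\lambda\le1$, then with probability at least $1-1/(np)$ the path algorithm stops within $(np)^{12}$ sweeps, and
\[
\|\hX\|_0\le Cs_\lambda,\qquad \St(\hX)\le C\lambda s_\lambda .
\]
If $\hX^c$ is obtained by clipping the eigenvalues of $\hX$ to $[1/M,M]$, then also $\KL(\hX^c)+\|\hX^c-\Omega\|_F^2\le C\lambda s_\lambda$.
\end{theorem}

\textit{Proof.} See Appendix B.

\begin{remark}
With $\lambda=C_0\nu^2$ the loss is at most $Cs\log(np)/n$. For $0<q\le1$ it is also at most $C\nu^{2-q}\sum_{i,j}|\omega_{ij}|^q$. These are the minimax orders over the usual high-dimensional row-sparse classes \cite{CLZ16}. We have not tried to optimize the number of sweeps.
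\end{remark}

When the edges are strong enough, the output can be identified exactly. Let $\tX$ be the \emph{oracle ML estimator}, that is, the minimizer of $\ell$ among matrices that vanish wherever $\Omega$ does. Put $\bnu=d\nu$ and consider the following assumption.

\smallskip
\noindent\textbf{(B2)} $C_0\max\{\bnu^2,\ s\bnu^4\}\le\lambda\le\omega_{\min}^2/C_0$.
\smallskip

\begin{theorem}\label{thm:oracle}
There are constants $c_*,C_0$, depending only on $M$, with the following property. Assume (B1) and (B2), and put $k_*=c_*\lambda/\bnu^4$. With probability at least $1-1/(np)$, the estimator $\tX$ exists and has the same graph as $\Omega$, and the following hold.
\begin{itemize}
\item[(a)] Among all $X\succ0$ with $\|X\|_0\le k_*$, the matrix $\tX$ is the only fixed point of the CD updates and the only minimizer of $\cL_\lambda$.
\item[(b)] The output of the path algorithm has the same graph as $\Omega$, and $\|\hX-\tX\|_F\le1/(np)$.
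\item[(c)] Suppose also that $\lambda\ge C_0\sqrt p\,\bnu^2$. Repeat sweeps indefinitely from $X^{\rm init}$ with this single $\lambda$, with or without step (2). Then the iterates stay in a compact set of positive definite matrices. For every $\varepsilon\in(0,\lambda]$ they converge to $\tX$. For $\varepsilon=0$ they converge to $\tX$ if infinitely many sweeps leave the graph unchanged, and they cannot converge to any other matrix.
\end{itemize}
\end{theorem}

\textit{Proof.} See Appendix B.

\begin{remark}
Suppose $d$ and $\omega_{\min}$ are fixed. Then a small constant $\lambda$ meets all the conditions once $n$ exceeds a multiple of $\sqrt p\log p$. Part (c) then proves assumption (A1) of \cite{MH15}, despite (\ref{eq:unbounded}). The radius $k_*$ is of order $n^2/\log^2(np)$. For $n<p$, (\ref{eq:unbounded}) shows that this is optimal in (a) up to the logarithms. We make no such claim about the dependence on $d$.
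\end{remark}

We summarize how the results of Appendix B are used. By (\ref{eq:diag}), a sweep raises $x_{ii}$ by less than $1/s_{ii}$. So in polynomial time CD sees only matrices of polynomial norm. Proposition \ref{prop:miss} shows that on these matrices the penalty outweighs the noise, and that omitting a large entry of $\Omega$ has a price in likelihood. Lemma \ref{lem:stat} describes the point at which a stage stops, and the two together give Theorem \ref{thm:minimax}. Proposition \ref{prop:rip} controls the noise, with no bound on the norm, for matrices with up to order $n^2/\log^2(np)$ non-zeros. It yields a barrier that the iterates cannot cross. It also gives Lemma \ref{lem:unique}, which leaves only one stationary point inside the barrier and so proves Theorem \ref{thm:oracle}.

\section{Comparison with Convex Penalties}\label{sec:convex}

Call $X\succ0$ a \emph{convex PLL estimate} if it minimizes
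\[
\ell(X)+\sum_{i\ne j}g(x_{ij})+g_0(x_{11},\dots,x_{pp})
\]
for some even convex $g:\mathbb R\to\mathbb R$ and some function $g_0$. Both functions may be chosen with knowledge of $\Omega$ and of the data. This includes the $l_1$ estimator with the oracle tuning of \cite{MH15}, as well as ridge and elastic net penalties. We compare estimators by the symmetrized divergence $J=\KL+\St$.

\begin{theorem}\label{thm:convex}
Assume (B1), (B2) and $d\le\sqrt p$, and let $p\to\infty$ with $M$ fixed. Then $\KL(\tX)$ and $\St(\tX)$ both equal $(1+o_P(1))(p+e)/n$. With probability tending to one, every convex PLL estimate $X$ satisfies $J(X)\ge c\,e\log p/n$, and hence
\[
\frac{J(X)}{J(\tX)}\ \ge\ c\,\frac{e}{p+e}\,\log p .
\]
\end{theorem}

\textit{Proof.} See Appendix B.

\smallskip
By Theorem \ref{thm:oracle}, the denominator is the loss of the matrix that CD finds. The lower bound holds because a convex penalty must either admit noise or shrink the true edges. This dichotomy is known in regression \cite{Bellec18}; see also \cite{JLUFS15}.

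\section{Conclusion}\label{sec:conclusion}

The $l_0$-PLL has no minimizer when $n<p$, but cyclic descent on it is a sound statistical procedure. With warm starts, a tolerance and a rescaling step, it attains the minimax rate in exponentially high dimension. Under (B2) it recovers the graph and has the loss of an estimator that knew the graph in advance. For connected graphs its advantage over convex penalties then grows at least like $\log p$.

\section*{Appendix A}

We collect the standard facts used in the proofs. From here on $N=S-\Sigma$, and $\nu$ is below a small constant, so that $n$ is above a large one.

\subsection*{Matrix inequalities}

The function $\cD$ is the Bregman divergence of $\ell$:
\begin{equation}\label{eq:breg}
\ell(X)=\ell(X')+\langle S-X'^{-1},X-X'\rangle+\cD(X,X').
\end{equation}
It equals $\sum_i\varphi(a_i)$, where the $a_i$ are the eigenvalues of $X'^{-1}X$ and
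\begin{equation}\label{eq:phi}
\varphi(a)=a-1-\log a\ \ge\ \frac{(a-1)^2}{2\max\{a,1\}} .
\end{equation}

Let $\psi(x)=x^2$ for $|x|\le1$, and $\psi(x)=2|x|-1$ otherwise. For symmetric $B$ put
\begin{equation}\label{eq:huber}
H(B)=\tr\psi(B)=\max_{\|A\|\le1}\{2\langle A,B\rangle-\|A\|_F^2\}.
\end{equation}
The second form shows that $H$ is convex and does not increase on passing to a principal submatrix. It also gives
\begin{align}
2|\langle A,B\rangle|&\le\delta H(B)+\|A\|_F^2/\delta\qquad\text{if }\|A\|\le\delta,\label{eq:fenchel}\\
H(B)&\ge\min\{\|B\|_F^2,\|B\|_F\}.\label{eq:HF}
\end{align}
If $X'\preceq2MI$, the singular values of $X-X'$ are at most $2M$ times the ordered numbers $|a_i-1|$. Since $\psi(a-1)\le8\varphi(a)$ by (\ref{eq:phi}),
\begin{equation}\label{eq:DH}
\cD(X,X')\ge cH(X-X').
\end{equation}

\subsection*{Deviation bounds}

Bernstein's inequality for Gaussian quadratic forms \cite[Example 2.12]{BLM13} states that, for a fixed matrix $A$, with probability at least $1-2\exp(-\tau)$,
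\begin{equation}\label{eq:bern}
|\langle A,N\rangle|\le2M\big(\|A\|_F\sqrt{\tau/n}+\|A\|\tau/n\big).
\end{equation}
So with probability at least $1-(np)^{-5}$,
\begin{equation}\label{eq:entry}
\max_{i,j}|N_{ij}|\le C\nu,\qquad 1/(2M)\le s_{ii}\le2M\ \text{ for all }i .
\end{equation}
We always work on this event.

Say that a deterministic family of matrices has \emph{complexity} $m$ if it contains a $(np)^{-10}$-net, in Frobenius norm, with at most $(np)^{Cm}$ elements. For an index set $U$ put
\[
\Gamma_U=\Sigma_{\cdot U}\Sigma_{UU}^{-1},\qquad R_U=N_{\cdot U}-\Gamma_UN_{UU},
\]
where the dot stands for all rows. Note that $\|\Gamma_U\|\le M^2$.

\begin{lemma}\label{lem:net}
Let $1\le m\le(np)^2$. On the event (\ref{eq:entry}), each of the following statements fails with probability at most $2(np)^{-10m}$.
\begin{itemize}
\item[(i)] Every $A$ in a given family of complexity $m$ satisfies
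\[
|\langle A,N\rangle|\le C\big(\nu\sqrt m\,\|A\|_F+\nu^2m\|A\|\big)+(np)^{-7}.
\]
\item[(ii)] Let a family of $p\times|U|$ matrices of complexity $m$ be given for each $U$ with $|U|\le m$. For every such $U$ with $\|S_{UU}\|\le2M$, and every $A$ in its family,
\[
|\langle A,R_U\rangle|\le C\nu\sqrt m\,\|A\|_F+(np)^{-7}.
\]
\end{itemize}
\end{lemma}

\textit{Proof.} For (i), apply (\ref{eq:bern}) on the net with $\tau=Cm\log(np)$, and pass to the whole family using $\|N\|_F\le p$. For (ii), write $\xi_t=\Gamma_U\xi_{t,U}+\xi_t'$. The residual $\xi'_t$ is independent of $\xi_{t,U}$, its covariance is at most $MI$, and $R_U=n^{-1}\sum_t\xi'_t\xi_{t,U}^T$. Given the $\xi_{t,U}$, the variable $\langle A,R_U\rangle$ is centered Gaussian with variance at most $M\|S_{UU}\|\|A\|_F^2/n$. Take a union bound over $U$ and the nets, and use $\|R_U\|_F\le Cp$. \qed

\smallskip
We use a bounded number of such events for each integer $m$. The total probability of all exceptional events in Theorems \ref{thm:minimax} and \ref{thm:oracle} is therefore below $1/(np)$. In Appendix B, ``with high probability'' means outside these events.

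\subsection*{Row selection}

We use the following theorem of Cohen, Nelson and Woodruff \cite{CNW16}. If $\|A\|\le1$ and $\|A\|_F^2\le r$ with $r\ge1$, there is a diagonal $W\succeq0$ with $O(r)$ non-zeros such that
\begin{equation}\label{eq:cnw}
\|A^TWA-A^TA\|\le1/2 .
\end{equation}
If $\|A\|_F^2\le1/2$ we take $W=0$. So $O(\|A\|_F^2)$ non-zeros always suffice.

\section*{Appendix B}

Call $X\succ0$ \emph{$(\lambda,\zeta)$-stationary} if
\begin{equation}\label{eq:stat}
\begin{aligned}
|y_{ij}-s_{ij}|&\le\zeta&&\text{when }x_{ij}\ne0,\\
|y_{ij}-s_{ij}|&\le24M\sqrt\lambda&&\text{when }x_{ij}=0,\\
|x_{ij}|&\ge\sqrt\lambda/(24M)&&\text{when }x_{ij}\ne0\text{ and }i\ne j .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:stat}
Let $\nu^2\le\lambda\le1$. Suppose a sweep, with or without step (2), leaves the graph unchanged and lowers $\cL_\lambda$ by at most $\theta\le(np)^{-10}$. Then it ends at a $(\lambda,Cp^2\sqrt\theta)$-stationary matrix.
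\end{lemma}

\textit{Proof.} Each move $X\to X'$ of the sweep minimizes $\ell$ exactly along a line. By (\ref{eq:breg}) it lowers $\ell$ by $\cD(X,X')$. By (\ref{eq:phi}), the eigenvalues of $X'^{-1}X$ are within $2\sqrt\theta$ of $1$. There are at most $p^2$ moves, so all the inverses met in the sweep agree up to a factor $1\pm Cp^2\sqrt\theta$ in the semidefinite order.

Just after a non-zero entry is updated, $y_{ij}=s_{ij}$. Hence $y_{ii}\le3M$ throughout the sweep, and each entry of $Y$ varies by at most $Cp^2\sqrt\theta$. This gives the first line of (\ref{eq:stat}).

For $i\ne j$, let $O_{ij}$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Then $\|Y^{1/2}O_{ij}Y^{1/2}\|_F\le6M$. Put $t_0=\sqrt\lambda/(12M)$. Since $\varphi(a)\le(a-1)^2$ for $|a-1|\le1/2$, all $|t|\le t_0$ satisfy
\begin{equation}\label{eq:step}
X+tO_{ij}\succ0,\qquad \ell(X+tO_{ij})-\ell(X)\le-2t(y_{ij}-s_{ij})+\lambda/4 .
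\end{equation}
If a zero entry stays zero, no change of it can lower $\ell$ by more than $2\lambda+\varepsilon\le3\lambda$. Taking $t=\pm t_0$ gives $|y_{ij}-s_{ij}|\le20M\sqrt\lambda$ at its visit, and the second line follows.

If a non-zero entry had $|x_{ij}|\le t_0$ just after its update, then by (\ref{eq:step}) the candidate zero would have been better by at least $7\lambda/4>\varepsilon$. So $|x_{ij}|>t_0$. Step (2) multiplies it by a factor of at least $1/2$, which gives the third line. \qed

\smallskip
For the next result, define the excess loss and the omitted mass by
\[
\cE(X)=\ell(X)-\ell(\Omega),\qquad \mu_w(X)=\sum_{x_{ij}=0,\ |\omega_{ij}|>w}|\omega_{ij}| .
\]

\begin{proposition}\label{prop:miss}
With high probability, for all $X\succ0$ with $\|X\|\le(np)^{20}$ and all $w\ge\nu$,
\begin{equation}\label{eq:miss}
\cE(X)\ge c\,w\,\mu_w(X)-Cw\nu\|X\|_0 .
\end{equation}
In particular, $\cE(X)\ge-C\nu^2\|X\|_0$.
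\end{proposition}

\textit{Proof.} Put $k=\|X\|_0$ and $S_0=\Omega^{1/2}S\Omega^{1/2}$. Let $A=\Sigma^{1/2}X\Sigma^{1/2}$ have eigenvalues $a_i$. Then
\[
\cE(X)=\langle S_0,A-I\rangle-\log\det A .
\]

\emph{Step 1: a logarithmic lower bound.} This is the classical Bhattacharyya argument for penalized likelihood; see \cite{CB14}. For fixed $A\succ0$,
\[
\mathbb E\exp\big(-\tfrac n4\langle S_0,A-I\rangle\big)=\det\big(\tfrac12(I+A)\big)^{-n/2}.
\]
So $\langle S_0,A-I\rangle\ge2\log\det\frac12(I+A)-4\tau/n$ with probability at least $1-\exp(-\tau)$. Both sides are $Cp$-Lipschitz in $A\succ0$. For each $k$ the matrices $A$ form a family of complexity $k$. A union bound over a net, with $\tau=Ck\log(np)$, gives
\begin{equation}\label{eq:bhat}
\cE(X)\ge\sum_i\log\frac{(1+a_i)^2}{4a_i}-C\nu^2k .
\end{equation}

\emph{Step 2: linear growth up to a level $\Lambda$.} For $\Lambda\ge4$ put $\bar A=\min\{A,\Lambda\}$ and $\cK=\tr\varphi(\bar A)$. By (\ref{eq:phi}), $\|\bar A-I\|_F^2\le2\Lambda\cK$. Truncation is Lipschitz in $A$ and in $\Lambda$, and has no effect once $\Lambda\ge M(np)^{20}$. So for each $k$ the matrices $\Omega^{1/2}(\bar A-I)\Omega^{1/2}$ form a family of complexity $k$. Lemma \ref{lem:net}(i) gives
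\[
|\langle S_0-I,\bar A-I\rangle|\le\cK/2+C\Lambda\nu^2k .
\]
Since $S_0\succeq0$ and $A\succeq\bar A$,
\[
\cE(X)\ge\cK/2-C\Lambda\nu^2k-\sum_{a_i>\Lambda}\log(a_i/\Lambda).
\]
The last sum is at most the sum in (\ref{eq:bhat}). Adding the two inequalities gives
\begin{equation}\label{eq:K}
\cK\le4\cE(X)+C\Lambda\nu^2k .
\end{equation}
From now on $\Lambda=w/\nu+4M$.

\emph{Step 3: large eigenvalues affect few rows.} Write $X=\Omega+\Delta+G$, where
\[
\Delta=\Omega^{1/2}(\min\{A,2\}-I)\Omega^{1/2},\qquad G=\Omega^{1/2}(A-2I)_+\Omega^{1/2}\succeq0 .
\]
The ordered eigenvalues of $G$ are at most $M(a_i-2)_+$, and $\varphi(a)\ge a/8$ for $a\ge2$. Together with (\ref{eq:phi}), this gives
\begin{equation}\label{eq:split}
\|\Delta\|_F^2+\tr\min\{G,\Lambda\}\le C\cK .
\end{equation}

At most $\nu k$ rows of $X$ have more than $1/\nu$ non-zeros. Let $U$ consist of those other rows for which $G_{ii}>w/2$. Multiply $G_{UU}$ on both sides by a diagonal contraction to obtain $P\succeq0$ with all diagonal entries equal to $w/2$. Then $|P_{ij}|\le w/2$ and $\tr P=w|U|/2$.

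The entries with $x_{ij}\ne0$ contribute at most $(w/\nu)\tr P$ to $\|P\|_F^2$. If $x_{ij}=0$, then $|P_{ij}|\le|G_{ij}|\le|\omega_{ij}|+|\Delta_{ij}|$, and so
\[
P_{ij}^2\le2|P_{ij}||\omega_{ij}|+\Delta_{ij}^2\le w|\omega_{ij}|+\Delta_{ij}^2 .
\]
Summing and using (B1), we obtain $\|P\|_F^2\le\Lambda\tr P+\|\Delta\|_F^2$. The ordered eigenvalues of $P$ are at most those of $G$, and $x\le\min\{x,\Lambda\}+x^2/(4\Lambda)$. Therefore
\[
\tr P\le\tr\min\{G,\Lambda\}+\tfrac14\tr P+\|\Delta\|_F^2 .
\]
By (\ref{eq:split}), $w|U|\le C\cK$.

\emph{Step 4: the omitted entries.} Suppose $x_{ij}=0$ and $|\omega_{ij}|>w$. If $G_{ii},G_{jj}\le w/2$, then $|G_{ij}|\le w/2$. Hence $|\Delta_{ij}|\ge|\omega_{ij}|/2$ and $w|\omega_{ij}|\le4\Delta_{ij}^2$. Otherwise $i$ or $j$ belongs to a set of at most $|U|+\nu k$ indices. By (B1),
\[
w\mu_w(X)\le4\|\Delta\|_F^2+2Mw(|U|+\nu k)\le C(\cK+w\nu k).
\]
Now use (\ref{eq:K}) and $\Lambda\nu^2\le Cw\nu$. \qed

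\medskip
\noindent\textbf{Proof of Theorem \ref{thm:minimax}:}

\emph{Termination.} By (\ref{eq:entry}), $\ell(X^{\rm init})\le p+p\log(2M)$. Also $\ell(\Omega)\ge-p\log M$. So for every penalty $\lambda'\le1$,
\begin{equation}\label{eq:init}
\cL_{\lambda'}(X^{\rm init})\le\ell(\Omega)+Cp .
\end{equation}
Off-diagonal updates do not change the diagonal, and step (2) can only shrink it. By (\ref{eq:diag}), during the first $t$ sweeps we have $\|X\|\le\tr X\le2Mp(t+1)$. Hence Proposition \ref{prop:miss} applies throughout the first $(np)^{15}$ sweeps. For large $C_0$ it shows that the current objective stays above $\ell(\Omega)$.

Passing to the next stage lowers the current objective. Each sweep that does not end a stage lowers it by more than $(np)^{-10}$. So the algorithm stops within $Cp(np)^{10}+T+1\le(np)^{12}$ sweeps.

\emph{The end of a stage.} Let $X_j$ be the output of stage $j$, with inverse $Y_j$, and put $k_j=\|X_j\|_0$. The last sweep of the stage did not change the graph. By Lemma \ref{lem:stat}, $X_j$ is $(\lambda_j,\zeta)$-stationary with $\zeta=Cp^2(np)^{-5}$. Step (2) ensures that $\langle S-Y_j,X_j\rangle\le0$.

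Put $w_j=K\sqrt{\lambda_j}$, where $K\ge1$ is a constant. Let $W_j$ be the sum of the absolute values of those entries of $\Omega$ that have magnitude at most $w_j$. By (\ref{eq:breg}) and (\ref{eq:stat}),
\[
\cE(X_j)+\St(X_j)=\langle S-Y_j,X_j-\Omega\rangle\le24M\sqrt{\lambda_j}\,\big(\mu_{w_j}(X_j)+W_j\big)+\zeta Mp .
\]
Choose $K$ so that $cK\ge48M$, with $c$ as in (\ref{eq:miss}). The term containing $\mu_{w_j}$ is then at most $\frac12\cE(X_j)+C\nu\sqrt{\lambda_j}\,k_j$. Since $\cE(X_j)\ge-C\nu^2k_j$, $\St\ge0$ and $\zeta Mp\le\nu^2k_j$, we obtain
\begin{equation}\label{eq:stage}
\max\{\cE(X_j),\St(X_j)\}\le C\sqrt{\lambda_j}\,(W_j+\nu k_j).
\end{equation}

\emph{Sparsity along the path.} By (\ref{eq:init}), Proposition \ref{prop:miss} and $\lambda_0>1/4$, we have $k_0\le Cp$. For $j\ge1$, descent gives
\[
\cE(X_j)+\lambda_jk_j\le\cE(X_{j-1})+\lambda_jk_{j-1}.
\]
Put $\epsilon_j=\nu/\sqrt{\lambda_j}$. Proposition \ref{prop:miss} and (\ref{eq:stage}) turn this into
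\[
(1-C\epsilon_j^2)\,k_j\le(1+C\epsilon_j)\,k_{j-1}+CW_{j-1}/\sqrt{\lambda_{j-1}} .
\]
We have $\sum_j\epsilon_j\le2/\sqrt{C_0}$. An entry $\omega$ of $\Omega$ contributes to $W_j$ only if $\sqrt{\lambda_j}\ge|\omega|/K$. Summing a geometric series for each entry gives
\[
\sum_{j=0}^TW_j/\sqrt{\lambda_j}\le2Ks_\lambda .
\]
As $s_\lambda\ge p/M$, it follows that $k_T\le Cs_\lambda$. Then (\ref{eq:stage}) gives $\St(\hX)\le C\lambda s_\lambda$.

\emph{Clipping.} Let $Y$ and $Y^c$ be the inverses of $\hX$ and $\hX^c$. The matrix $Y^c$ is the Frobenius projection of $Y$ onto a convex set that contains $\Sigma$. So $\|Y^c-\Sigma\|_F^2\le\langle Y^c-\Sigma,Y-\Sigma\rangle$. By (\ref{eq:fenchel}) with $\delta=M$, and by (\ref{eq:DH}),
\[
\|Y^c-\Sigma\|_F^2\le MH(Y-\Sigma)\le C\,\St(\hX).
\]
Both $\KL(\hX^c)$ and $\|\hX^c-\Omega\|_F^2$ are at most $C\|Y^c-\Sigma\|_F^2$, because the spectra of $Y^c$ and $\Sigma$ lie in $[1/M,M]$. \qed

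\medskip
Theorem \ref{thm:oracle} rests on the next proposition. The entrywise bound (\ref{eq:entry}) would give it only for $\|B\|_0$ of order $\nu^{-2}$. To reach $\nu^{-4}$ we use the fact that a sparse matrix of low rank is described by a few of its sparse columns. This idea is used to count matrices in \cite{GRW18}. Here it is applied approximately, at every spectral scale.

\begin{proposition}\label{prop:rip}
For each $\delta\in(0,1)$ there are constants $c_\delta,C_\delta$, depending only on $\delta$ and $M$, such that with high probability
\[
|\langle B,N\rangle|\le\delta H(B)+C_\delta\nu^2\|B\|_0
\]
for all symmetric $B\succeq-2MI$ with $\|B\|_0\le c_\delta\nu^{-4}$.
\end{proposition}

\textit{Proof.} Let $\eta>0$ be small, and put $D=\lfloor\eta^2/\nu^2\rfloor$ and $c_\delta=\eta^4/4$. We may assume that $k=\|B\|_0\ge1$. Then $D\ge\eta^2/(2\nu^2)$ and $k\le D^2$. Write $h=H(B)$. We show that, if $\|B\|\le(np)^5$, then
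\begin{equation}\label{eq:goal}
|\langle B,N\rangle|\le C(\eta h+\nu^2k/\eta).
\end{equation}
This suffices. Indeed, if $\|B\|$ is larger, apply (\ref{eq:goal}) to $aB$ with $a=(np)^5/\|B\|$. Its second term is then smaller than its first, and $H(aB)\le aH(B)$.

Round the entries of $B$ towards zero to multiples of $(np)^{-20}$. This changes $h$ and $\langle B,N\rangle$ by less than $\nu^2$, and keeps $B\succeq-3MI$. There are at most $(np)^{Ck}$ rounded matrices with at most $k$ non-zeros. All objects below are chosen as functions of the rounded $B$.

\emph{Step 1: rows of high degree.} Let $U$ be the set of rows with more than $D$ non-zeros. Then $|U|\le k/D\le\sqrt k\le D$. Apply Lemma \ref{lem:net}(i) to the matrices $vv^T$, where $v$ is a unit vector with at most $D$ non-zeros. This gives $\|N_{UU}\|\le C\eta$, and so $\|S_{UU}\|\le2M$. Also $\|N_{UU}\|_F\le C\nu\sqrt k$ by (\ref{eq:entry}).

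Put $B^\circ=B_{U^cU^c}$ and $G=B_{U^cU}$. Then
\begin{equation}\label{eq:four}
\langle B,N\rangle=\langle B_{UU},N_{UU}\rangle+2\langle G,\Gamma_UN_{UU}\rangle+\langle B^\circ,N\rangle+2\langle G,R_U\rangle .
\end{equation}
The first two terms have the form $\langle A,B\rangle$ with $\|A\|\le C\eta$ and $\|A\|_F\le C\nu\sqrt k$. By (\ref{eq:fenchel}) they obey the bound in (\ref{eq:goal}).

\emph{Step 2: a chain of subspaces.} For $j\ge0$, apply (\ref{eq:cnw}) to $B^\circ((B^\circ)^2+4^jI)^{-1/2}$. If $\beta_i$ are the eigenvalues of $B^\circ$, the squared Frobenius norm of this matrix is $\rho_j=\sum_i\beta_i^2/(\beta_i^2+4^j)$. We obtain at most $C\rho_j$ multiples $v$ of columns of $B^\circ$ such that
\[
\tfrac12(B^\circ)^2-\tfrac124^jI\ \preceq\ \sum vv^T\ \preceq\ \tfrac32(B^\circ)^2+\tfrac124^jI .
\]
No vector is selected once $4^j\ge2p\|B\|^2$. So only $O(\log(np))$ scales occur. Each $v$ has norm at most $(np)^7$ and at most $D$ non-zeros. Round these vectors in the same way as $B$.

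Let $r_j$ be the number of vectors selected at scales $l\ge j$, and let $\Pi_j$ be the orthogonal projector onto the span of their rounded versions. The left inequality above gives $\|(I-\Pi_j)B^\circ\|\le2^{j+1}$. Moreover
\begin{equation}\label{eq:ranks}
\sum_{j\ge0}2^jr_j\le C\sum_{j\ge0}2^j\rho_j\le C\sum_i\sum_{j\ge0}\min\{2^j,2^{-j}\beta_i^2\}\le Ch .
\end{equation}
Let $\Pi_{-1}$ be the coordinate projector onto $U^c$, and put $Q_j=\Pi_{j-1}-\Pi_j$ for $j\ge0$. The $Q_j$ are mutually orthogonal projectors with sum $\Pi_{-1}$, and
\begin{equation}\label{eq:Q}
\|Q_jB^\circ\|\le2^{j+1}.
\end{equation}
We have $B^\circ=\sum_jA_j$ and $G=\sum_jG_j$, where
\[
A_j=\Pi_{j-1}B^\circ\Pi_{j-1}-\Pi_jB^\circ\Pi_j=Q_jB^\circ\Pi_{j-1}+\Pi_jB^\circ Q_j,\qquad G_j=Q_jG .
\]

These matrices lie in families of complexity $m_j$, where
\[
m_0=k,\qquad m_j\le r_{j-1}D\quad(j\ge1).
\]
To see this, note first that they are determined by $B$ and $j$, so complexity $k$ is always available. We use it when $j=0$ or $r_{j-1}>D$. If $r=r_{j-1}$ lies in $[1,D]$, there are at most $(np)^{CrD}$ choices for the range of $\Pi_{j-1}$. Given this range and $U$, the matrices $A_j$ and $G_j$ lie in balls of polynomial radius, of dimension at most $r^2\le rD$ and $r|U|\le rD$ respectively. So we take $m_j=rD$. If $r=0$, both matrices vanish. Note that $|U|\le m_j$ whenever the terms are present.

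The terms $(np)^{-7}$ from Lemma \ref{lem:net} add up to less than $\nu^2$, and we omit them below.

\emph{Step 3: the third term of (\ref{eq:four}).} For $j\ge1$, (\ref{eq:Q}) gives $\|A_j\|\le2^{j+2}$ and $\|A_j\|_F\le2^{j+2}\sqrt{r_{j-1}}$. By Lemma \ref{lem:net}(i) and (\ref{eq:ranks}),
\[
\sum_{j\ge1}|\langle A_j,N\rangle|\le C(\eta+\eta^2)\sum_{j\ge1}2^jr_{j-1}\le C\eta h .
\]
The singular values of $Q_0B^\circ$ are at most the ordered numbers $\min\{2,|\beta_i|\}$. So $\|A_0\|\le4$ and $\|A_0\|_F^2\le Ch$. Hence $|\langle A_0,N\rangle|\le C(\nu\sqrt{kh}+\nu^2k)$, which obeys the bound in (\ref{eq:goal}).

\emph{Step 4: the last term of (\ref{eq:four}).} Here we use that $P=B+3MI\succeq0$. Put $P^\circ=P_{U^cU^c}$ and $\Theta=\sum_j2^{-j/2}Q_j$. By (\ref{eq:Q}),
\[
\|Q_j\Theta P^\circ\Theta Q_l\|\le C2^{-|j-l|/2},
\]
and the Schur test gives $\|\Theta P^\circ\Theta\|\le C$. Since $P\succeq0$, we can write $G=(P^\circ)^{1/2}\Xi P_{UU}^{1/2}$ with $\|\Xi\|\le1$. Also $2\tr B_{UU}\le h+|U|$ by (\ref{eq:huber}). Therefore
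\[
\sum_j2^{-j}\|G_j\|_F^2=\|\Theta G\|_F^2\le C\tr P_{UU}\le C(h+|U|)\le C(h+\nu^2k/\eta^2).
\]
By (\ref{eq:ranks}), $\nu^2\sum_j2^jm_j\le\nu^2k+C\eta^2h$. Lemma \ref{lem:net}(ii) and the Cauchy--Schwarz inequality now give
\[
|\langle G,R_U\rangle|\le C\nu\sum_j\sqrt{m_j}\,\|G_j\|_F\le C(\eta h+\nu^2k/\eta).
\]
This proves (\ref{eq:goal}). \qed

\medskip
In the rest of the appendix (B2) holds, and $E$ is the support of $\Omega$, diagonal included. The constants are chosen in this order: first a small $\delta=\delta(M)$, then a small $c_*$, then a large $C_0$. By (B2), $\lambda\le1$ and $k_*\ge c_*C_0s$.

\begin{lemma}\label{lem:mle}
Let $\Delta_1$ be the symmetric matrix supported on $E$ that solves $(\Sigma\Delta_1\Sigma+N)_E=0$, and put $r=\bnu\|\Delta_1\|_F$. With high probability $\tX$ exists, and
\[
\|\Delta_1\|\le C\bnu,\qquad \|\tX-\Omega-\Delta_1\|_F\le Cr,\qquad r^2\le C\lambda/C_0 .
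\]
Moreover $\tX\preceq2MI$, the entries of $\tX$ on $E$ have magnitude at least $\omega_{\min}/2$, and
\[
\tX^{-1}-\Sigma=V_1+V_2,\qquad \|V_1\|\le C\bnu,\quad\|V_2\|_F\le Cr .
\]
\end{lemma}

\textit{Proof.} On symmetric matrices supported on $E$, the map $B\mapsto(\Sigma B\Sigma)_E$ is self-adjoint with eigenvalues at least $M^{-2}$. So each entry of $\Delta_1$ equals $\langle A,N\rangle$ for a deterministic $A$ with $\|A\|_F\le M^2$. By Lemma \ref{lem:net}(i), all these entries are at most $C\nu$ in magnitude. Hence $\|\Delta_1\|\le C\bnu$ and $r^2\le Cs\bnu^4\le C\lambda/C_0$.

Expanding the inverse gives $(\Omega+\Delta_1)^{-1}=\Sigma-\Sigma\Delta_1\Sigma+R$ with $\|R\|_F\le Cr$. The gradient of $\ell$ at $\Omega+\Delta_1$, restricted to $E$, is therefore $-R_E$. On the Frobenius ball of radius $1/(4M)$ around this point, all eigenvalues lie in $[1/(2M),2M]$, and $\ell$ is strongly convex with modulus $(2M)^{-2}$. As $r$ is small, the restricted minimizer exists and lies within $Cr$ of the center.

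The remaining claims follow on taking $V_1=-\Sigma\Delta_1\Sigma$ and noting that $C(\bnu+r)\le\omega_{\min}/2$. \qed

\begin{lemma}\label{lem:unique}
With high probability, every $(\lambda,\zeta)$-stationary $X$ with $\|X\|_0\le k_*$ and $\zeta\le c/p$ satisfies $\|X-\tX\|_F\le Cp\zeta$.
\end{lemma}

\textit{Proof.} Put $B=X-\tX$, $h=H(B)$, $Z=Y-S$ and $\widetilde Z=\tX^{-1}-S$. By (\ref{eq:DH}),
\begin{equation}\label{eq:basic}
ch\le\cD(X,\tX)+\cD(\tX,X)=\langle B,\widetilde Z\rangle-\langle B,Z\rangle .
\end{equation}

\emph{Missed edges.} Let $E_0$ be the set of pairs in $E$ with $x_{ij}=0$. On $E_0$ we have $|B_{ij}|\ge\omega_{\min}/2$. In (\ref{eq:huber}), take $A_{ij}=\operatorname{sgn}(B_{ij})\,\omega_{\min}/(2M)$ on $E_0$ and zero elsewhere. This is allowed because $d\omega_{\min}\le M$. It gives $h\ge\frac{\omega_{\min}}{2M}\sum_{E_0}|B_{ij}|$. By (\ref{eq:stat}) and (B2),
\begin{equation}\label{eq:missed}
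|\langle B,Z\rangle|\le48M^2\frac{\sqrt\lambda}{\omega_{\min}}\,h+p\zeta\|B\|_F\le\delta h+p\zeta\|B\|_F .
\end{equation}

\emph{False edges.} Let $f$ be the number of non-zero entries of $X$ outside $E$. Since $\widetilde Z$ vanishes on $E$, only these entries contribute to $\langle B,\widetilde Z\rangle$. If $f=0$ this term is zero, so suppose $f\ge1$.

Let $B'$ be the principal submatrix of $B$ on the rows that contain such an entry. There are at most $f$ of these rows. Then
\[
\langle B,\widetilde Z\rangle=\langle B',V_1+V_2-N\rangle,\qquad B'\succeq-2MI,\qquad \|B'\|_0\le2df\le c_\delta\nu^{-4}.
\]
The corresponding block of $V_1$ has squared Frobenius norm at most $Cf\bnu^2$. Apply (\ref{eq:fenchel}) to the blocks of $V_1$ and $V_2$, and Proposition \ref{prop:rip} to $N$. This gives
\[
|\langle B,\widetilde Z\rangle|\le2\delta h+C(f\bnu^2+r^2).
\]

Put $u=\min\{\lambda f,\sqrt{\lambda f}\}$, so that $u\ge\lambda$. By the third line of (\ref{eq:stat}) and by (\ref{eq:HF}), $h\ge cu$. On the other hand, (B2), the bound $f\le k_*$ and Lemma \ref{lem:mle} give
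\[
f\bnu^2\le\lambda f/C_0,\qquad f\bnu^2\le\sqrt{c_*\lambda f},\qquad r^2\le Cu/C_0 .
\]
For small $c_*$ and large $C_0$, it follows that $|\langle B,\widetilde Z\rangle|\le3\delta h$.

Insert this bound and (\ref{eq:missed}) in (\ref{eq:basic}). For small $\delta$ we get $h\le Cp\zeta\|B\|_F$. Since $Cp\zeta<1$, the claim follows from (\ref{eq:HF}). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:oracle}:} By Lemma \ref{lem:mle}, $\tX$ exists and has the same graph as $\Omega$.

We first construct the barrier. Let $X\succ0$ with $\|X\|_0\le k_*$. Then $\|X-\Omega\|_0\le2k_*\le c_\delta\nu^{-4}$, and $\cE(X)=\KL(X)+\langle X-\Omega,N\rangle$. By Proposition \ref{prop:rip} and (\ref{eq:DH}),
\begin{equation}\label{eq:barrier}
\cL_\lambda(X)-\ell(\Omega)\ge\tfrac12\KL(X)+\tfrac12\lambda(\|X\|_0-s).
\end{equation}
Define
\[
\mathcal B=\{X\succ0:\ \|X\|_0\le k_*,\ \cL_\lambda(X)\le\ell(\Omega)+\lambda k_*/8\}.
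\]
This set contains $\Omega$. It is compact, by (\ref{eq:barrier}) and lower semicontinuity. Also by (\ref{eq:barrier}), its elements satisfy $\|X\|_0\le k_*/4+s\le k_*-2$. An update adds at most two non-zeros and does not increase $\cL_\lambda$. So no update leads out of $\mathcal B$.

(a) By Lemma \ref{lem:stat}, a fixed point is $(\lambda,0)$-stationary. If it has at most $k_*$ non-zeros, it equals $\tX$ by Lemma \ref{lem:unique}. The minimum of $\cL_\lambda$ subject to $\|X\|_0\le k_*$ is attained, and every minimizer lies in $\mathcal B$. Every minimizer is a fixed point, because a move would lower $\cL_\lambda$ within $\mathcal B$. This proves (a).

(b) By Theorem \ref{thm:minimax}, $\|\hX\|_0\le Cs\le k_*$. Lemmas \ref{lem:stat} and \ref{lem:unique} give $\|\hX-\tX\|_F\le Cp^3(np)^{-5}\le1/(np)$. This is smaller than the magnitude of every non-zero off-diagonal entry of either matrix. So their graphs agree.

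(c) Now $\lambda k_*\ge c_*C_0^2p$, so $X^{\rm init}\in\mathcal B$ by (\ref{eq:init}). All iterates therefore lie in $\mathcal B$, and the decrease per sweep tends to zero.

Suppose infinitely many sweeps leave the graph unchanged. By Lemmas \ref{lem:stat} and \ref{lem:unique}, their end points tend to $\tX$ and eventually have its graph. So $\cL_\lambda$ decreases to $\cL_\lambda(\tX)$ along the whole run. By lower semicontinuity and (a), every limit point of the run is $\tX$, and so the run converges to $\tX$. If $\varepsilon>0$, each change of graph lowers $\cL_\lambda$ by more than $\varepsilon$. There are then finitely many changes, and this argument applies.

Finally, let $\varepsilon=0$ and suppose that the iterates converge. Then $y_{ii}\to s_{ii}$ for every $i$, so eventually $y_{ii}\le3M$ and (\ref{eq:step}) holds. As in Lemma \ref{lem:stat}, the non-zero off-diagonal entries are then bounded away from zero. The graph of a convergent run therefore changes only finitely often, and the limit is $\tX$. \qed

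\medskip
\noindent\textbf{Proof of Theorem \ref{thm:convex}:} By (B2), $\bnu\le s^{-1/4}\le p^{-1/4}$. In particular $\bnu\to0$ and $n\to\infty$.

\emph{The oracle loss.} Let $\mathcal P$ be the orthogonal projector onto the matrices $\Sigma^{1/2}B\Sigma^{1/2}$ with $B$ symmetric and supported on $E$. This space has dimension $q=p+e$. With $S_0=\Omega^{1/2}S\Omega^{1/2}$, Lemma \ref{lem:mle} gives
\[
\Sigma^{1/2}\tX\Sigma^{1/2}=I+T_1+T_2,\qquad T_1=\Sigma^{1/2}\Delta_1\Sigma^{1/2}=-\mathcal P(S_0-I),
\]
where $\|T_1\|\le C\bnu$ and $\|T_2\|_F\le\min\{C\bnu\|T_1\|_F,1/4\}$. Hence $\tr|T_1+T_2|^3\le C\bnu\|T_1\|_F^2$. By Taylor's formula, both losses equal $\frac12(1+O(\bnu))\|T_1\|_F^2$.

The matrix $T_1$ is an average of $n$ independent centered vectors in a $q$-dimensional space. Each has covariance $2I_q$. Its coordinates are Gaussian quadratic forms, so the fourth moment of its norm is at most $Cq^2$. Thus $\|T_1\|_F^2$ has mean $2q/n$ and variance at most $C(q^2/n^3+q/n^2)$. Chebyshev's inequality gives the first claim.

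\emph{Two properties of the noise.} Put $b=\sqrt{\log p/n}/(10M)$. Then $\omega_{\min}\ge2b$ and $db\le p^{-1/4}$. With probability tending to one:
\begin{itemize}
\item[(i)] at least $p^{1.9}/4$ entries outside $E$ have $|N_{ij}|\ge2b$;
\item[(ii)] at least half of the edges have $|N_{ij}|\le b/2$.
\end{itemize}
Property (ii) follows from (\ref{eq:bern}) and Markov's inequality.

For (i), use $\Sigma\succeq M^{-1}I$ to write $\xi_t=\xi''_t+M^{-1/2}\gamma_t$, where $\gamma_t\sim N(0,I)$ is independent of $\xi''_t$. Fix $i$, and condition on all the $\xi''_t$ and on the $i$th coordinates of the $\gamma_t$. The $N_{ij}$ with $j\ne i$ are then independent Gaussians with variance $s_{ii}/(Mn)$. If $s_{ii}\ge1/(2M)$ and $p$ is large, each has magnitude at least $2b$ with probability at least $p^{-0.1}$, whatever its mean. Row $i$ has at least $p/2$ entries outside $E$. Chernoff's bound and a union bound over $i$ give (i).

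\emph{The lower bound.} Let $X$ be any convex PLL estimate. Put $\Delta=X-\Omega$ and $V=Y-\Sigma$. By (\ref{eq:DH}), $J(X)\ge c(H(\Delta)+H(V))$. Optimality in the entry $(i,j)$, $i\neq j$, gives $V_{ij}-N_{ij}\in\partial g(x_{ij})$. Let $g'(b)$ be the right derivative of $g$ at $b$. There are two cases.

$\mathbf{[C_1]}$: $g'(b)\le b$. Then $|x_{ij}|\le b$ implies $|V_{ij}-N_{ij}|\le b$. So each entry in (i) has $\max\{|\Delta_{ij}|,|V_{ij}|\}\ge b$. By (\ref{eq:HF}),
\[
J(X)\ge c\min\{b^2p^{1.9},\,bp^{0.95}\}\ge cb^2e,
\]
because $e\le pd\le p^{1.5}$ and $be\le pdb\le p^{3/4}$.

$\mathbf{[C_2]}$: $g'(b)>b$. Then $|x_{ij}|>b$ implies $|V_{ij}-N_{ij}|>b$. On an edge, $|x_{ij}|\le b$ implies $|\Delta_{ij}|\ge b$. So each edge in (ii) has $\max\{|\Delta_{ij}|,|V_{ij}|\}\ge b/2$. One of $\Delta$ and $V$ therefore has entries of magnitude at least $b/2$ on at least $e/4$ edges. In (\ref{eq:huber}), take $A_{ij}=\pm b/2$ on those edges, with matching signs, and zero elsewhere. Then $\|A\|\le db\le1$, and $J(X)\ge c\|A\|_F^2\ge cb^2e$.

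The events (i) and (ii) do not depend on $g$ or $g_0$. So the bound holds for all convex PLL estimates at once. \qed

\end{document}
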